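# Adaptive piecewise deterministic Monte Carlo algorithms converge without safeguards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertazzi and Bierkens introduced versions of the Zig-Zag sampler (ZZS) and the Bouncy Particle sampler (BPS) that learn the covariance of the target as they run. They proved ergodicity and a weak law of large numbers under four safeguards: the preconditioner stays in a compact set, it is updated with vanishing probability, updates occur only in a compact region, and the ZZS has a positive excess switching rate. We remove the last two safeguards for every adaptation rule, weaken the growth conditions, and obtain a strong law. For the empirical covariance rule we remove all four. The estimate converges to the true covariance, the sampler is ergodic, and a strong law holds for unbounded observables. These results hold for every initial condition, except that for the unconstrained ZZS with zero excess rate they hold for almost every one.

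**Keywords:** adaptive Markov chain Monte Carlo, piecewise deterministic Markov processes, time reversal, ergodicity.

## 1. Introduction

The ZZS [6] and the BPS [8] are non-reversible Monte Carlo methods in which a particle moves along straight lines and changes velocity at random times. Their convergence for fixed parameters is well studied. Bierkens, Roberts and Zitt [7] proved ergodicity of the ZZS without refreshment, and geometric ergodicity of the BPS was established in [10, 11].

Both samplers slow down on anisotropic targets. Bertazzi and Bierkens [5] therefore precondition them with a square root of the running covariance estimate. Their main results, Theorems 3.8 and 3.10 of [5], give ergodicity and a weak law of large numbers for bounded functions, on targets with lighter than exponential tails. They rely on the following safeguards.

- **(S1)** The preconditioner is confined to a compact set of positive definite matrices.
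- **(S2)** At step $n$ it is updated with probability $p_n$, where $p_n\to0$.
- **(S3)** Updates occur only in a compact region, except for the ZZS with a diagonal preconditioner.
- **(S4)** The excess switching rate of the ZZS is bounded away from zero.

The authors expect (S4) to be unnecessary, and their experiments do not use it. They leave open the BPS with velocities on the sphere.

To our knowledge these are still the most general results for the two adaptive samplers. Bell, Łatuszyński and Roberts [4] prove a strong law and a central limit theorem for an adaptive stereographic BPS, assuming a compact parameter set, simultaneous uniform ergodicity and increasingly rare adaptation. Extensions of the general theory to Wasserstein distances [9, 12] also assume a form of uniform convergence of the kernels. For the Adaptive Metropolis algorithm, the upper bound on the covariance was removed in [17], and the lower bound is studied in [18].

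We prove two theorems. Theorem 3.2 contains both main results of [5]. It removes (S3) and (S4) for arbitrary adaptation rules, covers velocities on the sphere, and gives a strong law under a weaker growth condition. Theorem 3.4 treats the covariance rule with all four safeguards removed. Here the criterion of Roberts and Rosenthal [16] does not apply. No bounds on the parameter are available in advance, and the kernel is discontinuous in total variation, because the atom carried by event-free paths moves with the preconditioner.

The proof of Theorem 3.4 instead runs the whole adaptive algorithm backwards in time, which costs only a polynomial factor in probability. Every sum over velocity changes then has two compensators, and they must nearly agree. This is in the spirit of the forward and backward martingales of Lyons and Zheng [14]. The resulting identities prevent the covariance estimate from collapsing and determine the empirical measure.

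Section 2 defines the algorithms and Section 3 states the results. The proofs are in Section 4, with technical lemmas in Appendix A. Section 5 lists what remains open.

## 2. The adaptive schemes

### 2.1. The preconditioned ZZS and BPS

Let $\pi\propto e^{-U}$ be a probability density on $\mathbb R^d$ with $U\in\mathcal C^2$. Both samplers are processes $Z_t=(X_t,\Theta_t)$ on $E=\mathbb R^d\times\mathcal V$ with invariant law $\mu=\pi\otimes\psi$. Given an invertible matrix $M$, the position follows $\dot X_t=M\Theta_t$.

For the **ZZS**, $\psi$ is uniform on $\mathcal V=\{-1,1\}^d$. The map $F_i$, which changes the sign of $\theta_i$, is applied at rate $(a_i)_++\gamma_i(x,\theta)$, where
$$a_i(x,\theta)=\theta_i\langle Me_i,\nabla U(x)\rangle .$$
The excess rate $\gamma_i\ge0$ does not depend on $\theta_i$.

For the **BPS**, $\psi$ is standard Gaussian or, if $d\ge2$, uniform on the unit sphere. There is a single function $a_1(x,\theta)=\langle M\theta,\nabla U(x)\rangle$. At rate $(a_1)_+$ the vector $\theta$ is reflected in the hyperplane orthogonal to $M^T\nabla U(x)$. At a constant rate $\lambda_r>0$ it is redrawn from $\psi$.

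In both cases $\frac{d}{dt}U(X_t)=\sum_ia_i(Z_t)$. We write $P^t_\Gamma$ for the semigroup with parameter $\Gamma=(M,\gamma)$ or $\Gamma=(M,\lambda_r)$, and $P_\Gamma=P_\Gamma^1$.

### 2.2. Adaptive PDMC algorithms

An adaptive algorithm runs on $[n,n+1]$ with a parameter $\Gamma_n$ that is measurable with respect to the past $\mathcal F_n$. The unit step is no restriction, since a step $\Delta t$ amounts to multiplying $M$, $\gamma$ and $\lambda_r$ by $\Delta t$.

The **unconstrained scheme** keeps $\lambda_r>0$, or $\gamma_i\equiv\gamma\ge0$, constant. It starts from $Z_0$ and $Q_0=(\hat\mu_0,\hat\Sigma_0)$, with $\hat\Sigma_0$ positive definite. At every step it sets $\xi_{n+1}=X_{n+1}-\hat\mu_n$ and
$$\hat\mu_{n+1}=\hat\mu_n+\frac{\xi_{n+1}}{n+2},\qquad \hat\Sigma_{n+1}=\hat\Sigma_n+\frac{\xi_{n+1}\xi_{n+1}^T-\hat\Sigma_n}{n+2},\qquad M_n=\tau A_n^{1/2}. \tag{2.1}$$
Here $Q_n=(\hat\mu_n,\hat\Sigma_n)$, the constant $\tau>0$ plays the role of $\Delta t$, and $A_n=\Pi\hat\Sigma_n$. The map $\Pi$ keeps the diagonal blocks of a fixed partition of the coordinates and sets the other entries to zero. This covers the full, diagonal and block schemes of [5].

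## 3. Theoretical results

We write $\|\cdot\|_{\rm TV}$ for the supremum over measurable sets, and $\|f\|_{\rm BL}$ for $\sup|f|$ plus the Lipschitz constant of $f$.

### 3.1. Arbitrary adaptation rules

**Assumption 3.1.** $|\nabla U(x)|\to\infty$ as $|x|\to\infty$, and $\|\nabla^2U\|\le C(1+|\nabla U|)$ for some $C$.

**Theorem 3.2.** *Let Assumption 3.1 hold. Consider any adaptive ZZS or BPS, started at any point, whose preconditioners lie in a compact set of invertible matrices. Suppose $0\le\gamma_i\le\gamma_{\max}<\infty$ for the ZZS, and $0<\lambda_{\min}\le\lambda_r\le\lambda_{\max}<\infty$ for the BPS. Then containment holds: for every $\delta>0$, the times $\inf\{N:\|P^N_{\Gamma_n}(Z_n,\cdot)-\mu\|_{\rm TV}\le\delta\}$, $n\geq 0$, are bounded in probability.*

*If moreover $\mathbb P(\Gamma_{n+1}\ne\Gamma_n\mid\mathcal F_n)\le p_n$ for a deterministic sequence $p_n\to0$, then*
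$$\|\mathbb P(Z_n\in\cdot)-\mu\|_{\rm TV}\to0, \tag{3.1}$$
*and $N^{-1}\sum_{n=1}^Nf(Z_n)\to\mu(f)$ almost surely for every bounded measurable $f$.*

*Remark.* Assumption 3.1 follows from either growth condition of [5]. The one for the ZZS includes $\max(1,\|\nabla^2U\|)=o(|\nabla U|)$. The one for the BPS includes $U\to\infty$, $|\nabla U|\asymp U^{1-\zeta}$ and $\|\nabla^2U\|=O(U^{1-2\zeta})$ for some $\zeta\in(0,1)$.

### 3.2. The unconstrained scheme

**Assumption 3.3** (with parameter $\varepsilon>0$). $U\ge0$, and there is $C$ such that for every $x$:

- (a) $|x|+|\nabla U(x)|+\|\nabla^2U(x)\|\le Ce^{\varepsilon U(x)}$;
- (b) $x$ is joined to the origin by a continuous path on which $U\le(1+\varepsilon)U(x)+C$.

**Theorem 3.4.** *For every $d$ there are $\varepsilon_d,\beta>0$ with the following property. Let Assumption 3.3 hold with $\varepsilon=\varepsilon_d$, and run the unconstrained scheme. The statements below hold for every initial condition for the BPS and for the ZZS with $\gamma>0$. For the ZZS with $\gamma=0$ they hold for $\mu\otimes{\rm Leb}$-almost every $(Z_0,Q_0)$.*

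*(a) Almost surely, $\hat\mu_n$ and $\hat\Sigma_n$ converge to the mean and covariance of $\pi$, and*
$$\sup_{\|f\|_{\rm BL}\le1}\Big|\frac1N\sum_{n=1}^Nf(X_n)-\pi(f)\Big|=O(N^{-\beta}). \tag{3.2}$$

*(b) If $f$ is measurable and $fe^{-2\varepsilon_dU}$ is bounded, then $N^{-1}\sum_{n=1}^Nf(X_n)\to\pi(f)$ almost surely.*

*(c) If Assumption 3.1 holds, then so does (3.1).*

*Remark.* After normalising $\min U=0$, Assumption 3.1 implies Assumption 3.3 for every $\varepsilon$ (Lemma A.1). Assumption 3.3 also admits targets that [5] excludes:

- $U=(1+|x|^2)^{\alpha/2}$ with $0<\alpha\le1$;
- Student distributions with enough degrees of freedom;
- proper logistic regression posteriors with a flat prior, which are used in the experiments of [5].

## 4. Proofs of the main theorems

The letters $c,C$ denote positive constants that may change from line to line.

### 4.1. The empirical measure of the unconstrained scheme

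Set
$$D=\frac{d(d+3)}2,\qquad \kappa=4D+9,\qquad b=\frac1{100d},\qquad \beta=\frac b{2d+8}.$$

**Proposition 4.1.** *There is $\varepsilon_d>0$ such that, under Assumption 3.3 with $\varepsilon=\varepsilon_d$, the following holds for almost every $(Z_0,Q_0)$. Almost surely, (3.2) holds and $N^{-1}\sum_{n\le N}w(X_n)\to\pi(w)$ for $w=e^{2\varepsilon U}$. The same is true if the scheme is started at a later time, or if $M_n$ is replaced by a constant invertible matrix.*

The starting time plays no role in the proof, so we take it to be $0$. We give $(Z_0,Q_0)$ a bounded density with respect to $\mu\otimes{\rm Leb}$ that is positive exactly where $\hat\Sigma_0$ is positive definite.

Put $L=L_n=n^{3\kappa\varepsilon}$. We write $u\lesssim v$ if, almost surely, $u\le L^kv$ for all large $n$, where $k$ depends only on $d$. Finitely many such exponents occur, and none depends on $\varepsilon$. We fix $\varepsilon=\varepsilon_d\le1/(8D+16)$ so small that all the corresponding powers satisfy $L^k\le n^{\beta/2}$.

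#### 4.1.1. Time reversal

Let $q=(\hat\mu,\hat\Sigma)$ range over all pairs of a vector and a symmetric matrix, a copy of $\mathbb R^D$. Write $M(q)$ for the preconditioner, and set $M(q)=I$ if $\hat\Sigma$ is not positive definite. For fixed $X_{n+1}$, the map $Q_n\mapsto Q_{n+1}$ in (2.1) is a block triangular diffeomorphism of $\mathbb R^D$. Its Jacobian is the constant $((n+1)/(n+2))^D$.

Define a law $\overleftarrow{\mathbb P}_{n,z,q}$ by starting from $(Z_n,Q_n)=(z,q)$ and proceeding as follows for $k=n-1,\dots,0$. First recover $Q_k$ from $(X_{k+1},Q_{k+1})$. Then let $(X_{k+1-t},-\Theta_{(k+1-t)-})_{0\le t\le1}$ be a run of the sampler with matrix $M(Q_k)$.

**Lemma 4.2.** *For every event $\mathcal A$ determined by $Q_0$ and the path on $[0,n]$,*
$$\mathbb P(\mathcal A)\le C(n+1)^D\int\overleftarrow{\mathbb P}_{n,z,q}(\mathcal A)\,\mu(dz)\,dq. \tag{4.1}$$

*Proof.* For fixed $M$, the process started from $\mu$ is invariant under reversing time and negating $\theta$. This is known [2], and we recall the reason. Describe a path on $[0,1]$ by its initial state, the types and times of its events, and the velocities drawn at refreshments. Take as reference measure the product of Lebesgue measures and copies of $\psi$. The density of the path is
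$$\pi(X_0)\prod_{\text{events}}(\text{rate of the event})\,\exp\Big(-\int_0^1\text{total rate}\;dt\Big).$$
Flights, flips, reflections and negation preserve $dx\,\psi(d\theta)$, and a refreshment exchanges two variables with law $\psi$. So reversal preserves the reference measure. It preserves the rate of each event and lowers the total rate by $\frac d{dt}U(X_t)$. Hence it preserves the density.

Now start the adaptive process from $\mu\otimes{\rm Leb}$. In the first step, apply the reversal for each fixed $Q_0$, and change variables from $Q_0$ to $Q_1$. Repeating this shows that the path measure on $[0,n]$ equals $(n+1)^D\int\overleftarrow{\mathbb P}_{n,z,q}\,\mu(dz)\,dq$. The initial density is bounded, so (4.1) follows. ∎

**Lemma 4.3.** *Almost surely, for all large $n$ and all $t,k\le4n$,*
$$U(X_t)\le\kappa\log n,\qquad |\Theta_t|,\ |Q_k|,\ \|M_k\|\le L. \tag{4.2}$$

*Proof.* Assumption 3.3(a) gives $(1+|\nabla U|)e^{-U/2}\le C(1+|x|)^{-2D-4}$, which is integrable. For the stationary process with matrix $M$, integrating the derivative of $e^{U(X_t)/2}$ therefore gives $\mathbb E\sup_{t\le1}e^{U(X_t)/2}\le C(1+\|M\|)$.

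Let $U_n^*=\sup_{n\le t\le n+1}U(X_t)$. By (4.1), the density of $(Z_n,Q_n)$ is at most $C(n+1)^D$. Since $\|M(q)\|\le C(1+|q|)$,
$$\mathbb E\big[e^{U_n^*/2}(1+|Q_n|)^{-D-2}\big]\le C(n+1)^D .$$
Divide by $(n+1)^{D+2}$ and sum over $n$. It follows that, almost surely,
$$U_n^*\le2(D+2)\log\big((n+1)(1+|Q_n|)\big)+O(1).$$
Let $u_n=\max_{k\le n}U_k^*$. By (2.1) and Assumption 3.3(a), $\log(1+|Q_k|)\le2\varepsilon u_n+O(1)$ for $k\le n$. As $4\varepsilon(D+2)\le1/2$, we obtain $u_n\le4(D+2)\log n+O(1)$. This proves the bounds on $U$, $Q_k$ and $M_k$.

The speed is constant unless $\psi$ is Gaussian. In that case its maximum up to time $4n$ is $O(\sqrt{\log n})$. ∎

Note also that, for large $n$,
$$|x|,\ |\nabla U(x)|,\ \|\nabla^2U(x)\|\le L\qquad\text{whenever }U(x)\le2\kappa\log n. \tag{4.3}$$

#### 4.1.2. Balance identities

Let $\ell=\lceil n^{1/8}\rceil$ and call $[n,n+\ell]$ the $n$-th *window*. On it we use the coordinates
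$$Y_t=M_n^{-1}(X_t-\hat\mu_n),\qquad W(y)=U(\hat\mu_n+M_ny).$$
Let $\nu$ be the distribution of $(t\bmod1,Y_t,\Theta_t)$ when $t$ is uniform on the window and the path is fixed. The window is *regular* if $\|M_n^{-1}M_k-I\|\le n^{-1/2}$ for $n\le k\le n+\ell$.

A *test function* is a function $g(s,y,\theta)$ on $(\mathbb R/\mathbb Z)\times E$ that is $\mathcal C^1$ in $(s,y)$, vanishes for $|y|>n^b$, and satisfies $\|g\|:=\|g/(1+|\theta|^2)\|_{\rm BL}<\infty$. Write $\psi g$ for its average over $\theta$.

**Lemma 4.4.** *On regular windows, uniformly over all test functions,*
$$\big|\nu\big(\partial_sg+\langle\theta,\nabla_yg\rangle-\langle\theta,\nabla W\rangle g\big)\big|\lesssim n^{-b}\|g\|. \tag{4.4}$$
*Moreover,*
$$|\nu(\theta_i\,\partial_iW\,g)|\lesssim n^{-b}\|g\|\qquad\text{for the ZZS, if $g$ does not depend on $\theta_i$}, \tag{4.5}$$
$$|\nu(g-\psi g)|\lesssim n^{-b}\|g\|\qquad\text{for the BPS}. \tag{4.6}$$

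*Proof.* *Concentration.* Let $u(t,x,\theta)$ be deterministic with $|u|\le1$. Let $S$ be the sum of $u(t,X_t,\Theta_{t-})$, or of $u(t,X_t,\Theta_t)$, over all events in the window or over those of one type. It has a compensator under $\mathbb P$, and another in reversed time under $\overleftarrow{\mathbb P}_{n+\ell,z,q}$. Both are explicit functionals of the path.

Let $\bar S$ be either compensator. Since $e^x-1-x\le x^2$ for $|x|\le1$, the exponential supermartingale shows that, for $|\vartheta|\le1$,
$$\exp\Big(\vartheta(S-\bar S)-\vartheta^2\int\text{total rate}\;dt\Big)$$
has mean at most $1$ under the corresponding law. On the event (4.2), the total rate is at most $L^4$ in both directions. Take $\vartheta=\pm\ell^{-1/4}$. The event that (4.2) holds on the window and $|S-\bar S|>3L^4\ell^{3/4}$ then has probability at most $2e^{-2\sqrt\ell}$ under that law. In the backward case, (4.1) transfers this bound to $\mathbb P$ at the cost of a factor $Cn^DL^D$, because $|Q_{n+\ell}|\le L$.

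By the Borel–Cantelli lemma, $|S-\bar S|\lesssim\ell^{3/4}$ holds simultaneously for any deterministic family of at most $e^{\sqrt\ell}$ functions $u$. The choice $u=1$ shows that the window contains $\lesssim\ell$ events.

*Uniformity.* Let $\|g\|\le1$ and multiply $g$ by $\min(1,(L+1-|\theta|)_+)$. This does not change $g$ along the path, and it changes $\psi g$ by at most $1/n$. The product has bounded Lipschitz norm at most $CL^2$.

The unit ball of $\|\cdot\|_{\rm BL}$, restricted to functions supported in $\{|y|\le n^b,\ |\theta|\le L+1\}$, has a uniform $n^{-b}$-net of log-cardinality $\lesssim n^{(3d+1)b}\le n^{0.04}$. Compose the members of this net with the maps $x\mapsto B(x-m)$, where $(B,m)$ runs through a grid of mesh $n^{-3}$ in $\{\|B\|,|m|\le n\}$. The resulting family has fewer than $e^{\sqrt\ell}$ members.

Since $A_n\succeq A_0/(n+1)$, the pair $(M_n^{-1},\hat\mu_n)$ eventually lies in the range of the grid. Hence $|S-\bar S|\lesssim\ell n^{-b}\|g\|$ for the sums formed from any test function $g$.

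*The identities.* Let $\Lambda(x,\theta)$ be the total rate, and let $k=\lfloor t\rfloor$. Summed over all events, the values of $g$ just before the event have forward compensator $\int\Lambda(X_t,\Theta_t)g\,dt$. The values just after the event have backward compensator $\int\Lambda(X_t,-\Theta_t)g\,dt$. Furthermore
$$\Lambda(x,\theta)-\Lambda(x,-\theta)=\langle M_n^{-1}M_k\theta,\nabla W(y)\rangle,\qquad \dot Y_t=M_n^{-1}M_k\Theta_t .$$
Write the increment of $g$ over the window, which is $\lesssim\|g\|$, as the integral of its derivative plus its jumps. Divide by $\ell$ and use regularity to replace $M_n^{-1}M_k$ by $I$. This gives (4.4).

For (4.5), sum $g$ over the flips of coordinate $i$. The two compensators are $\int((a_i)_++\gamma)g\,dt$ and $\int((-a_i)_++\gamma)g\,dt$. Their difference is $\int a_ig\,dt$, and we use regularity again.

For (4.6), sum the values of $g$ just before refreshments. The forward compensator is $\lambda_r\int g\,dt$. In reversed time these velocities are freshly drawn, so the backward compensator is $\lambda_r\int\psi g\,dt$. ∎

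#### 4.1.3. The preconditioner does not collapse

**Lemma 4.5.** *We have $\|M_n^{-1}\|\lesssim1$, and almost surely all but finitely many windows are regular.*

*Proof.* For a constant matrix there is nothing to prove. Otherwise put $\zeta_k=A_k^{-1/2}\xi_{k+1}$, so that
$$A_k^{-1/2}A_{k+1}A_k^{-1/2}=I+\frac{\Pi(\zeta_k\zeta_k^T)-I}{k+2}. \tag{4.7}$$

*Step 1: for large $n$, the window is regular if $|\zeta_k|\le\ell$ for $n\le k<n+\ell$.* Interpolate the $A_k$ linearly and let $S=A^{1/2}$, with eigenvalues $\sigma_i$. In an eigenbasis of $S$,
$$(S^{-1}\dot S)_{ij}=\frac{\sigma_j}{\sigma_i+\sigma_j}\,(S^{-1}\dot AS^{-1})_{ij}.$$
On $[k,k+1]$ we have $A\succeq A_k/2$, so (4.7) gives $\|S^{-1}\dot S\|\le C\ell^2/n$. By Grönwall's inequality, $\|M_n^{-1}M_k-I\|\le C\ell^3/n\le n^{-1/2}$.

*Step 2: for large $N$, the interval $[N,2N]$ contains a regular window with $\nu(|y|^2)\lesssim1$.* We telescope determinants, as in least squares theory [13]. The determinant of (4.7) is at least $(1-\frac1{k+2})^d(1+\frac{|\zeta_k|^2}{k+2})$. Also $\log\det A_{2N}-\log\det A_N\le C\log N$, by (4.2) and $A_N\succeq A_0/(N+1)$. Hence
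$$\sum_{N\le k<2N}\min(|\zeta_k|^2,N)\le CN\log N .$$
Consecutive windows fill at least half of $[N,2N]$. On one of them the average of $\min(|\zeta_k|^2,N)$ is therefore at most $C\log N$. Each term there is at most $C\ell\log N\le\ell^2<N$, so this window is regular by Step 1.

By (2.1), $Y_{k+1}=\tau^{-1}M_n^{-1}M_k\zeta_k+O(\ell^2/n)$ on this window. Since $|\dot Y_t|\le2L$, we get $\nu(|y|^2)\lesssim1$.

*Step 3: on this window, $\|M_n^{-1}\|\lesssim1$.* Let $\chi_0$ be a smooth cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $R=n^{b/2}$ and
$$\chi(y)=\chi_0(|y|/R)\,\chi_0\big(W(y)/(\kappa\log n)\big).$$
By (4.2) and (4.3), $\nabla\chi$, $\nabla W$ and $\nabla^2W$ are $\lesssim1$ on the support of $\chi$. On the support of $\nu$ we have $|\nabla\chi|\le C/R$. Markov's inequality gives $\nu(\chi)\ge1/2$.

For a unit vector $v$, apply (4.4) to $g=\langle v,\theta\rangle\langle v,y\rangle\chi$, for which $\|g\|\lesssim R$. This yields
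$$\big|\nu(\langle v,\theta\rangle^2\chi)-\nu\big(\langle\theta,\nabla W\rangle\langle v,\theta\rangle\langle v,y\rangle\chi\big)\big|\lesssim1/R .$$
Let $m_2=\psi(\theta_1^2)$. We may replace $\langle\theta,\nabla W\rangle\langle v,\theta\rangle$ by $m_2\langle v,\nabla W\rangle$ at a cost $\lesssim1/R$. For the BPS this is (4.6). For the ZZS, apply (4.5) to each term $\theta_i\,\partial_iW\,\theta_jv_j$ with $j\ne i$. The Cauchy–Schwarz inequality and Step 2 now give
$$\nu(\langle v,\theta\rangle^2\chi)\lesssim\nu(\langle v,\nabla W\rangle^2\chi)^{1/2}+1/R. \tag{4.8}$$

We claim that the left side is $\gtrsim1$, uniformly in $v$. For the BPS this follows from (4.6). For the ZZS, taking $v=e_i$ in (4.8) first gives $\nu((\partial_iW)^2\chi)\gtrsim1$ for every $i$. For general $v$, choose $i$ with $v_i^2\ge1/d$ and put $r=\sum_{j\ne i}v_j\theta_j$. Then $\langle v,\theta\rangle^2\ge v_i^2+2v_i\theta_ir$. Multiplying by $(\partial_iW)^2\chi$, where $|\partial_iW|\le L^2$, we obtain
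$$L^4\,\nu(\langle v,\theta\rangle^2\chi)\ge\tfrac1d\,\nu((\partial_iW)^2\chi)-2\big|\nu\big(\theta_i\,\partial_iW\cdot r\,\partial_iW\chi\big)\big| .$$
The last term is $\lesssim n^{-b}$ by (4.5), which proves the claim.

Since $|\langle v,\nabla W\rangle|\le L|M_nv|$ on the support of $\chi$, (4.8) gives $|M_nv|\gtrsim1$ for all unit vectors $v$.

*Step 4.* The matrices $(k+1)A_k$ are nondecreasing. So $A_k\succeq A_n/4$ for $2N\le k\le4N$, with $n$ as in Step 2. Thus $\|M_k^{-1}\|\lesssim1$ for all large $k$. Consequently $|\zeta_k|\lesssim1$, and Step 1 applies to every late window. ∎

#### 4.1.4. Finalising the proof of Proposition 4.1

Fix a late window. By Lemma 4.5 and (4.3), there is $H$ with $1\le H\lesssim1$ that bounds $|y|$, $|\nabla W|$ and $\|\nabla^2W\|$ on $\{W\le2\kappa\log n\}$.

Let $h=n^{-2\beta}$, so that $n^{-b}h^{-d-3}=h$. Let $\phi(s,y)=\phi_1(s)\phi_2(y)$ be a product of smooth probability densities on $\mathbb R/\mathbb Z$ and $\mathbb R^d$, rescaled to be supported within distance $h$ of $0$. Its derivatives of order at most two are $O(h^{-d-3})$. Define
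$$\rho(s,y)=\int\phi(s'-s,y'-y)\,e^{W(y')}\,\nu(ds',dy',d\theta').$$
We claim that
$$|\nabla_y\rho(s,y)|\lesssim he^{W(y)}\qquad\text{if }W(y)\le2\kappa\log n-2. \tag{4.9}$$

*Proof of (4.9) for the BPS.* Apply (4.4) to the test function $\theta'_i\,\phi(s'-s,y'-y)e^{W(y')}$ of the variables $(s',y',\theta')$. The factor $e^W$ cancels the term in $\nabla W$, which leaves
$$\big|\nu\big(\theta_i'e^W(\partial_s\phi+\langle\theta',\nabla\phi\rangle)\big)\big|\lesssim he^{W(y)} .$$
By (4.6) we may average over $\theta'$. This gives $m_2|\partial_i\rho|\lesssim he^{W(y)}$.

*Proof of (4.9) for the ZZS.* Write $\rho=\sum_\theta\rho_\theta$, where $\rho_\theta$ is the contribution of $\{\theta'=\theta\}$. Let $\partial$ be the identity or a first order partial derivative in $(s,y)$, and suppose $W(y)\le2\kappa\log n-1$. Applying (4.4) to $(\partial\phi)(s'-s,y'-y)\,e^{W(y')}\mathbf 1\{\theta'=\theta\}$ gives
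$$\big|(\partial_s+\langle\theta,\nabla_y\rangle)\,\partial\rho_\theta(s,y)\big|\lesssim he^{W(y)}. \tag{4.10}$$

Put $\eta=1/(3dH)$ and suppose $|\partial_iW(y)|\ge\eta$. Then $|\partial_iW|\ge\eta/2$ within distance $h$ of $y$. Applying (4.5) to $(\partial\phi)e^W\mathbf 1\{\theta'\in\{\theta,F_i\theta\}\}/\partial_iW$ gives
$$|\partial\rho_\theta(s,y)-\partial\rho_{F_i\theta}(s,y)|\lesssim he^{W(y)}. \tag{4.11}$$
Take $\partial$ to be the identity in (4.10), once for $\theta$ and once for $F_i\theta$. Subtract the two and use (4.11) for the first derivatives. We find
$$|\partial_i\rho_\theta(s,y)|\lesssim he^{W(y)}\qquad\text{if }|\partial_iW(y)|\ge\eta. \tag{4.12}$$

To reach such a point we use a quantitative form of the full flippability argument of [7]. Start from any $(s,y,\theta)$ with $W(y)\le2\kappa\log n-2$. Move with $\dot s=1$ and $\dot y=\theta$ for time $3H$, and flip coordinate $j$ whenever $\theta_j\partial_jW\ge\eta$.

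Along this path $\dot W\le d\eta$, so $W$ rises by at most $1$ and the path stays in $\{|y|\le H\}$. Every coordinate must flip, since otherwise it would travel a distance $3H$. Between two flips of coordinate $j$, the derivative $\partial_jW$ changes by at least $2\eta$. This takes time at least $2\eta/(\sqrt dH)$, so there are $\lesssim1$ flips.

Follow $\partial_i\rho_\theta$ along the path until coordinate $i$ first flips. By (4.10) and (4.11) it changes by $\lesssim he^{W(y)}$, and at the endpoint (4.12) applies. This proves (4.9).

*Identification of the limit.* Let $\Omega=\{W\le\kappa\log n+1\}$, and let $y_0$ correspond to $x=0$. By Assumption 3.3(b), each $y\in\Omega$ is joined to $y_0$ by a path on which $W\le W(y)+\log L\le2\kappa\log n-3$. This path meets $\lesssim1$ cubes of a grid whose cubes have diameter $1/H$. Their union contains a polygonal path from $y$ to $y_0$, of length $\lesssim1$, on which $W\le W(y)+\log L+1$. By (4.9),
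$$|\rho(0,y)-\rho(0,y_0)|\lesssim he^{W(y)},\qquad y\in\Omega .$$

Let $p(y)=\int\phi(s',y'-y)\,d\nu$. This is a probability density, because $s'$ is uniform under $\nu$. It is supported in $\Omega$, and $|e^{-W}\rho(0,\cdot)-p|\lesssim hp$. As $\Omega$ has volume $\lesssim1$,
$$\int_\Omega\big|p-\rho(0,y_0)e^{-W}\big|\,dy\lesssim h .$$
Also $\pi(U>\kappa\log n)\le Cn^{-\kappa/2}$. So the image of $p(y)\,dy$ under $y\mapsto\hat\mu_n+M_ny$ is within $\lesssim h$ of $\pi$ in total variation.

This image is the law of $X_t-M_nu$, where $t$ has density $\phi_1/\ell$ on the window and $u\sim\phi_2$. Here $t$ is within $h$ of an integer, and $|u|\le h$. Therefore
$$\sup_{\|f\|_{\rm BL}\le1}\Big|\frac1\ell\sum_{k=n+1}^{n+\ell}f(X_k)-\pi(f)\Big|\lesssim h+\frac1\ell .$$
The left side is thus $O(n^{-\beta})$. Summing over consecutive windows gives (3.2).

Finally, $\min(w,N^{2\kappa\varepsilon})$ agrees with $w$ at $X_1,\dots,X_N$ for large $N$, and its bounded Lipschitz norm is at most $L_N^2\le N^{\beta/2}$. So (3.2) also gives the statement about $w$. ∎

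### 4.2. A simultaneous drift condition

In this subsection Assumption 3.1 holds, $\min U=0$, and $\Gamma$ ranges over the parameters allowed in Theorem 3.2. The general Lyapunov functions of [5] depend on $M$, which is the reason for (S3). Working with a whole step instead of the generator lets us use the single function
$$V(x,\theta)=U(x)+\varphi(\theta),\qquad\varphi(\theta)=e^{|\theta|^2/8}.$$

**Lemma 4.6.** *There is a continuous function $\Psi$, tending to $+\infty$ at infinity in $E$, such that for all $\Gamma$*
$$P_\Gamma V^2\le V^2-\Psi V,\qquad P_\Gamma V\le V-\Psi/2 .$$

*Proof.* Let $G=1+|\nabla U|$. Assumption 3.1 gives $e^{-C|y|}\le G(x+y)/G(x)\le e^{C|y|}$, and Lemma A.1 gives $G\le CV$.

Start from $z=(x,\theta)$. Split the events into *gradient events*, which have rates $(a_i)_+$, and the others, which have rates $\gamma_i$ or $\lambda_r$. Let $J$ be the number of other events in $[0,1]$, and let $S=\sup_{t\le1}|\Theta_t|$.

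Both $a=\sum_ia_i$ and its derivative between events are bounded by $Ce^{CS}G(x)$. A gradient event of type $i$ lowers $a$ by $2a_i$. Hence
$$\sum_{\text{gradient events}}a_i(Z_{t-})\le C(1+J)e^{CS}G(x).$$
The left side has mean $\mathbb E\sum_i\int_0^1(a_i)_+^2\,dt$. So the total uphill motion $\mathcal I=\sum_i\int_0^1(a_i)_+\,dt$ satisfies
$$\mathbb E\,\mathcal I^2\le Ce^{C|\theta|}G(x). \tag{4.13}$$

Next we show that
$$\mathbb E\sum_i\int_0^1|a_i|\,dt\ge ce^{-C|\theta|}G(x)-C. \tag{4.14}$$
For the ZZS this holds because $\sum_i|a_i|\ge c|\nabla U(X_t)|$.

For the BPS, consider the event that there is exactly one refreshment, at a time $T\le1/2$, and that $|\Theta_T|\le2$ and $|a(Z_T)|\ge\frac12|M^T\nabla U(X_T)|$. It has probability at least $c$. Reflections preserve $|a|$, so on this event $|a|$ is $CG(X_T)$-Lipschitz on $[T,1]$. It follows that $\int_T^1|a|\,dt\ge c(G(X_T)-2)$. Since $G(X_T)\ge e^{-C|\theta|}G(x)$, we obtain (4.14).

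Let $\delta V=V(Z_1)-V(z)$. We have
$$U(X_1)-U(x)=2\mathcal I-\sum_i\int_0^1|a_i|\,dt\le\mathcal I,\qquad \mathbb E\varphi(\Theta_1)-\varphi(\theta)\le C-c\varphi(\theta).$$
Also $(\delta V)_+\le\mathcal I+\varphi(\Theta_1)\mathbf 1\{J\ge1\}$. By (4.13) and $\psi(\varphi^2)<\infty$, this gives $\mathbb E(\delta V)_+^2\le Ce^{C|\theta|}G(x)$. Now use the inequality
$$V(Z_1)^2-V(z)^2\le V(z)\big(\delta V+(\delta V)_+\big)+(\delta V)_+^2$$
together with $G\le CV$. We get
$$\frac{P_\Gamma V^2-V^2}V\le Ce^{C|\theta|}\sqrt G-ce^{-C|\theta|}G-c\varphi\le C'-\tfrac c2e^{-C|\theta|}G-\tfrac c2\varphi=:-\Psi .$$
This $\Psi$ tends to infinity. The second claim follows from $2V(z)V(Z_1)\le V(z)^2+V(Z_1)^2$. ∎

The next lemma is a standard use of subgeometric drift; compare [3].

**Lemma 4.7.** *For every adaptation rule and starting point there is $C$ such that, for all large $R$,*
$$\sup_n\mathbb P(V(Z_n)>R)\le\frac CR,\qquad\limsup_{N\to\infty}\frac1N\sum_{n\le N}\mathbf 1\{V(Z_n)>R\}\le\frac CR\quad\text{a.s.}$$

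*Proof.* Take a compact set $K\ni Z_0$ outside which $\Psi\ge3$. Outside $K$, Lemma 4.6 gives $P_\Gamma(V+j+1)^2\le(V+j)^2$ for all $j\ge0$. Hence, on $\{Z_m\in K\}$,
$$\mathbb P\big(Z_{m+1},\dots,Z_{m+j}\notin K,\ V(Z_{m+j})>R\mid\mathcal F_m\big)\le C(R+j)^{-2}\qquad(R\ge0,\ j\ge1).$$
For $R>\sup_KV$, summing over the last visit to $K$ proves the first bound.

Let $T_k$ be the number of steps spent in $\{V>R\}$ between the $k$-th visit to $K$ and the next. Conditionally on the past, $T_k$ has mean at most $C/R$ and a uniformly bounded moment of order $3/2$. The martingale strong law gives $\limsup N^{-1}\sum_{k\le N}T_k\le C/R$, which implies the second bound. ∎

### 4.3. Smoothing

The three lemmas of this subsection are proved in Appendix A. The rate $\gamma\ge0$ or $\lambda_r>0$ is a fixed constant, and $\mathbb P^M_z$ and $P^t_M$ refer to the non-adaptive process.

Call a unit step *rich* if every coordinate flips during it (ZZS), or if it contains at least two refreshments (BPS).

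**Lemma 4.8.** *For all $M$ and $z$, the measure $\mathbb P^M_z(Z_1\in\cdot\,,\text{ the step is rich})$ is absolutely continuous with respect to $\mu$.*

Let $\mathcal S_N$ be the event that, during $[0,N]$, every coordinate flips (ZZS), or two consecutive events are refreshments (BPS). Put
$$e_N(M,z)=\|P^N_M(z,\cdot)-\mu\|_{\rm TV}+\mathbb P^M_z(\mathcal S_N^c).$$

**Lemma 4.9.** *Let $z_j\to z$. Consider processes started at $z_j$ that use the matrix $M^j_k(X_1,\dots,X_k)$ on $[k,k+1]$, for $0\le k<N$. Suppose that each function $M^j_k$ converges locally in $\mathcal C^1$ to a constant invertible matrix $M$. Then the law $\mathcal L_j$ of $Z_N$ satisfies $\limsup_j\|\mathcal L_j-\mu\|_{\rm TV}\le e_N(M,z)$.*

Call $z$ *good for $M$* if $\mathbb P^M_z(\bigcup_N\mathcal S_N)=1$.

**Lemma 4.10.** *Let Assumption 3.3 hold with $\varepsilon=\varepsilon_d$. For each $M$, $\mu$-almost every $z$ is good. Every $z$ is good for the BPS, and also for the ZZS under Assumption 3.1. Moreover, $e_N\to0$ uniformly on each compact set of pairs $(M,z)$ with $z$ good for $M$.*

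Both theorems are completed by estimating
$$\Delta_{n,N}=\|\mathbb P(Z_{n+N}\in\cdot\mid\mathcal F_n)-\mu\|_{\rm TV}.$$
Clearly (3.1) holds if $\inf_N\limsup_n\mathbb E\Delta_{n,N}=0$. For bounded measurable $f$, the sequence $f(Z_{n+N})-\mathbb E[f(Z_{n+N})\mid\mathcal F_n]$ splits into $N$ bounded martingale difference sequences. So the strong law for $f$ holds as soon as
$$\inf_N\ \limsup_{m\to\infty}\frac1m\sum_{n\le m}\Delta_{n,N}=0\quad\text{a.s.} \tag{4.15}$$

### 4.4. Finalising the proof of Theorem 3.2

Let $P^t_M$ be the semigroup with $\gamma=0$ or $\lambda_r=\lambda_{\min}$. Comparing path densities gives $P^N_\Gamma\ge e^{-CN}P^N_M$ for every $\Gamma$ with matrix $M$.

Choose a compact set $K$ such that $\Psi(z)+\Psi(z')\ge2$ outside $K\times K$. By Lemma 4.10 there is $N_0$ with $e_{N_0}\le1/4$ on $K$ for all allowed $M$. So there is $\alpha>0$ such that
$$\|P^{N_0}_\Gamma(z,\cdot)-P^{N_0}_\Gamma(z',\cdot)\|_{\rm TV}\le1-\alpha\qquad\text{for all }z,z'\in K\text{ and all }\Gamma .$$

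Run two $P_\Gamma$-chains independently until they enter $K\times K$. Then attempt a maximal coupling over $N_0$ steps, and repeat after a failure. By Lemma 4.6, the first entrance takes mean time at most $V(z)+V(z')$, and the mean time from one attempt to the next is bounded. The mean coupling time is therefore at most $V(z)+V(z')+C/\alpha$. Since $\mu(V)<\infty$,
$$\sup_\Gamma\|P^N_\Gamma(z,\cdot)-\mu\|_{\rm TV}\le CV(z)/N .$$
Together with Lemma 4.7, this proves containment.

As in [16], the adaptive process agrees with the $P_{\Gamma_n}$-chain until the parameter next changes. Thus
$$\Delta_{n,N}\le CV(Z_n)/N+p_n+\dots+p_{n+N-1}.$$
Lemma 4.7 now yields (3.1) and (4.15). ∎

### 4.5. Finalising the proof of Theorem 3.4

*All initial conditions.* Consider the BPS, or the ZZS with $\gamma>0$. Whatever the past, a step is rich with probability at least some $c>0$. Let $\mathcal B_n$ be the event that the $d+2$ steps before time $n$ are all rich. Almost surely some $\mathcal B_n$ occurs.

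Condition on $\mathcal F_m$, where $m=n-d-2$. By Lemma 4.8, the law of $(\xi_{m+1},\dots,\xi_{m+d+1},Z_n)$ on $\mathcal B_n$ is absolutely continuous. By (2.1),
$$\hat\mu_{n-1}=\hat\mu_m+\sum_{j=1}^{d+1}\frac{\xi_{m+j}}{m+j+1},\qquad n\hat\Sigma_{n-1}=(m+1)\hat\Sigma_m+\sum_{j=1}^{d+1}\xi_{m+j}\xi_{m+j}^T .$$
This polynomial map is a submersion at $(e_1,\dots,e_d,0)$, hence almost everywhere. So $(Z_n,Q_{n-1})$ has an absolutely continuous law on $\mathcal B_n$, and then so does $(Z_n,Q_n)$. By the Markov property and Proposition 4.1 started at time $n$, the conclusions of that proposition hold for every initial condition.

*Part (a).* Proposition 4.1 gives (3.2). Since $\min(w,R)$ is bounded and Lipschitz, it also gives
$$\lim_{R\to\infty}\ \limsup_{N\to\infty}\frac1N\sum_{n\le N}(w(X_n)-R)_+=0. \tag{4.16}$$
As $|x|^2\le Cw(x)$, the first two empirical moments converge to those of $\pi$. Hence $Q_n\to q_*$, the mean and covariance of $\pi$. The limit $M_*=M(q_*)$ is invertible.

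*Part (b).* Let $\delta>0$ and let $K$ be a compact set of points that are good for $M_*$. By Lemma 4.10, choose $N$ with $e_N(M_*,\cdot)<\delta$ on $K$. As $n\to\infty$ and $Q_n\to q_*$, the matrix $M_{n+k}$, viewed as a function of $X_{n+1},\dots,X_{n+k}$, tends locally in $\mathcal C^1$ to $M_*$. Lemma 4.9 and compactness therefore provide an open set $O\supset K$ such that, almost surely,
$$\Delta_{n,N}\le\delta\qquad\text{for all large $n$ with }Z_n\in O. \tag{4.17}$$

By Lemma 4.10 we can take $K=K_0\times\{|\theta|\le R\}$, where $\pi(K_0)>1-\delta$ and $\psi(|\theta|>R)<\delta$. Then $O$ contains $O_0\times\{|\theta|\le R\}$ for some open set $O_0\supset K_0$. By (3.2), the upper frequency of $\{X_n\notin O_0\}$ is at most $\delta$. The frequency of $\{|\Theta_n|>R\}$ is $\psi(|\theta|>R)$, since the speed changes only at refreshments.

This proves (4.15), and hence the strong law for bounded $f$. Truncation and (4.16) extend it to $|f|\le Cw$.

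*Part (c).* By (a), $\sup_n(\|M_n\|+\|M_n^{-1}\|)$ is almost surely finite. With probability arbitrarily close to one, the process therefore coincides for all time with an adaptive process whose matrices lie in a compact set of invertible matrices. By Lemma 4.7 the sequence $(Z_n)$ is tight. Every point is good under Assumption 3.1, so (4.17) applies to every compact set $K$. This gives (3.1). ∎

## 5. Discussion

Safeguards (S3) and (S4) are unnecessary for any adaptation rule, and for the covariance rule (2.1) all four can be dropped together. Theorem 3.4 has the following limitations.

- For the ZZS with $\gamma=0$, a null set of initial conditions is excluded. A random perturbation of $(X_0,Q_0)$ with a density avoids it.
- Convergence in total variation is proved under Assumption 3.1, while the strong law needs only Assumption 3.3.
- Lemma 4.2 uses an update at every step and a constant refreshment rate. Delayed updates and adaptive rates are covered only within the setting of Theorem 3.2.
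- The constants $\varepsilon_d$ and $\beta$ are small and have not been optimised. We do not prove a central limit theorem.

## Appendix A. Omitted proofs and technical results

### A.1. Comparison of the assumptions

**Lemma A.1.** *Under Assumption 3.1, $U\to\infty$ at infinity. If $\min U=0$, then $|x|+|\nabla U|+\|\nabla^2U\|\le C(1+U)$, and Assumption 3.3 holds for every $\varepsilon>0$.*

*Proof.* By the Hessian bound there is $r>0$ such that $|\nabla U(x')-\nabla U(x)|\le|\nabla U(x)|/4$ whenever $|\nabla U(x)|\ge1$ and $|x'-x|\le2r$. On the ball of radius $r/4$ around $x-r\nabla U(x)/|\nabla U(x)|$ we then have $U\le U(x)-r|\nabla U(x)|/4$. Since $e^{-U}$ is integrable, $|\nabla U(x)|\le C(U(x)+C)$. This gives $U\to\infty$ and the bounds on the derivatives.

Take a ball around the origin outside which $|\nabla U|\ge1$. The unit speed gradient descent curve from $x$ reaches this ball within length $U(x)$, and $U$ decreases along it. This gives the bound on $|x|$ and Assumption 3.3(b). ∎

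### A.2. Proof of Lemma 4.8

For the ZZS, fix the order of the flips. Their times have a density, and $X_1$ is an affine function of them. Its derivative in the time of a flip of coordinate $i$ is $\pm2Me_i$, so the function is onto for a rich step.

For the BPS, a linear change of variables reduces us to $M=I$. Fix the time and position of the first refreshment, the speed drawn there, and the number of reflections between the first two refreshments. The remaining variables are the direction $\omega$ drawn at the first refreshment, the reflection times, the time $t$ of the second refreshment, and the velocity $\theta'$ drawn there. They have a joint density.

At a reflection $\langle\theta,\nabla U\rangle>0$. So we may locally replace each reflection time, as a coordinate, by the value of $U$ at that reflection. With these values fixed, $\omega$ parametrises rays that leave a point and are reflected in fixed mirrors. We follow the classical Malus–Dupin argument from geometrical optics.

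A flight of duration $s$ maps a variation $(\delta x,\delta\theta)$ to $(\delta x+s\,\delta\theta,\delta\theta)$. A reflection $R$ with unit normal $\mathbf n=\nabla U/|\nabla U|$ maps it to $(R\,\delta x,\ R(\delta\theta+K\delta x))$, where
$$K=-\frac{2\langle\theta,\mathbf n\rangle}{|\nabla U|}\,P^T\nabla^2U\,P,\qquad P=I-\frac{\theta\mathbf n^T}{\langle\theta,\mathbf n\rangle}.$$
The matrix $K$ is symmetric and $K\theta=0$. Both maps are therefore symplectic and preserve orthogonality of $\delta x$ and $\delta\theta$ to the velocity. At the source $\delta x=0$.

It follows that, on the last leg, with velocity $\theta$, we have $\partial_\omega X_t=A+tB$. Here $A$ and $B$ map $\mathbb R^{d-1}$ into $\theta^\perp$, the matrix $A^TB$ is symmetric, and $\ker A\cap\ker B=\{0\}$. Thus $(A+{\rm i}B)^*(A+{\rm i}B)=A^TA+B^TB$ is invertible, and $\det(A+tB)$ is a nonzero polynomial in $t$.

Moreover $\partial_t(X_t-t\theta')=\theta-\theta'$, which lies outside $\theta^\perp$ for $\psi$-almost every $\theta'$. So $(\omega,t)\mapsto X_t-t\theta'$ is almost everywhere a local diffeomorphism, and $(X_t-t\theta',\theta')$ has an absolutely continuous law.

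Let $\mu(\mathcal N)=0$. By invariance, $\mathcal N'=\{z:P^1_M(z,\mathcal N)>0\}$ is also null. A flight without events has positive probability, so $P^{1-t}_M(Z_t,\mathcal N)>0$ implies $(X_t-t\theta',\theta')\in\mathcal N'$. This event has probability zero, and the strong Markov property at $t$ completes the proof. ∎

### A.3. Proof of Lemma 4.9

We use the standard argument for convergence in variation of image measures; see [1]. Fix the number and types of events in each unit step. Let $\omega$ collect the event times and the refreshed velocities. Write $p_j(\omega)$ and $\Phi_j(\omega)$ for the path density and the endpoint $Z_N$ of the $j$-th process, and $p$ and $\Phi$ for those under $\mathbb P^M_z$.

On the open set $\{p>0\}$, reflections occur where $\nabla U\ne0$. So on this set $p_j\to p$ locally uniformly and $\Phi_j\to\Phi$ locally in $\mathcal C^1$.

On $\mathcal S_N$ the map $\Phi$ is almost everywhere a submersion. For the ZZS this follows as in Section A.2. For the BPS, let two consecutive refreshments draw $\theta\ne\theta'$, the second at time $t'$. The state shortly after $t'$ is a submersion in $(\theta,t',\theta')$; on the sphere this uses $\langle\theta-\theta',\theta\rangle\ne0$. Later flights and reflections at fixed times are local diffeomorphisms. Later refreshments are submersions in the state and the new velocity.

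Near a point where $\Phi$ is a submersion, add coordinates to make it a diffeomorphism. The same coordinates make $\Phi_j$ a diffeomorphism on a fixed small ball for large $j$. If $u\ge0$ is continuous with compact support in this ball, the change of variables formula shows that the image of $u(\omega)\,d\omega$ under $\Phi_j$ converges in total variation to its image under $\Phi$.

Approximate $p\mathbf 1_{\mathcal S_N}$ in $L^1$ by finite sums of such functions that lie below $(1-\delta)p$, with $\delta$ small. Each sum lies below $p_j$ for large $j$. This yields
$$\limsup_j\|\mathcal L_j-P^N_M(z,\cdot)\|_{\rm TV}\le\mathbb P^M_z(\mathcal S_N^c),$$
which proves the lemma. ∎

The proof also shows that $\mathbb P^M_z(Z_N\in\cdot\,,\mathcal S_N)\ll\mu$. By Fatou's lemma, $\mathbb P^M_z(\mathcal S_N)$ is lower semicontinuous in $(M,z)$.

### A.4. Proof of Lemma 4.10

*Good points.* A point is good if the chain $(Z_n)$ started there almost surely does not tend to infinity. Indeed, if a coordinate of the ZZS never flips, then $|X_n|\to\infty$. For the BPS, $\mathbb P^M_z(\mathcal S_1)$ is bounded below on compact sets, and the conditional Borel–Cantelli lemma applies.

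By stationarity, $\mu$-almost every point is therefore good. Under Assumption 3.1 every point is good, by Lemma 4.7. For the BPS some step is almost surely rich, so Lemma 4.8 shows that every point is good.

*Uniqueness of the invariant density.* Let $\mathcal A$ be an invariant set of the stationary process with $\mu(\mathcal A)>0$. Then $\mu(\cdot\mid\mathcal A)$ is stationary. By Proposition 4.1 for a constant matrix, its position marginal is $\pi$. Thus the sections $\mathcal A_x$ satisfy $\psi(\mathcal A_x)=\mu(\mathcal A)$ for almost every $x$.

Paths without events show that $\mathbf 1_{\mathcal A}$ is almost everywhere invariant under flights. Paths with one event then show that it is almost everywhere invariant under each jump of positive rate.

For the BPS this gives $\psi(\mathcal A_x)\in\{0,1\}$ almost everywhere. For the ZZS it gives the same on the open set where all $\langle Me_i,\nabla U\rangle$ are nonzero. This set is not empty, because minimising $U-\langle v,\cdot\rangle$ over a large ball shows that $\nabla U$ takes every sufficiently small value $v$. Hence $\mu(\mathcal A)=1$. So $\mu$ is ergodic, and it is the only invariant law that is absolutely continuous with respect to $\mu$.

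*Convergence.* We use the following theorem of Pichór and Rudnicki [15]. Suppose that a strongly continuous Markov semigroup on $L^1$ dominates a nonzero integral operator with nonnegative kernel at some time. Suppose also that it has a unique invariant density, and that this density is positive almost everywhere. Then every density converges to it in $L^1$.

In our case the semigroup acts on densities with respect to $\mu$ as the reversed sampler. It is a contraction on $L^1(\mu)$ and is continuous at $t=0$ on bounded continuous functions, so it is strongly continuous. The paths in $\mathcal S_N$ supply the integral part. The theorem therefore applies. If $z$ is good, the singular part of $P^N_M(z,\cdot)$ has mass at most $\mathbb P^M_z(\mathcal S_N^c)$, which tends to $0$. Hence $e_N(M,z)\to0$.

Finally, $e_N$ is nonincreasing in $N$. By Lemma 4.9 and the remark after its proof,
$$\limsup_{(M',z')\to(M,z)}e_N(M',z')\le2e_N(M,z).$$
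A finite covering now gives uniform convergence on compact sets of good pairs. ∎
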